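# Finite-Time Analysis of Clocked Q-learning: Near-Minimax Sample Complexity from One Markovian Trajectory with Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free reinforcement learning keeps only a few numbers per state-action pair. On a single trajectory, its known guarantees for control lose a power of the horizon $H=1/(1-\gamma)$, in the statistical term or in the exploration term. We show that neither loss is necessary. Consider a finite discounted Markov decision process with rewards in $[0,1]$, observed under a fixed behavior policy that uses every action and induces an irreducible state chain. We construct a variance-reduced variant of Q-learning that stores $\tilde{\mathcal O}(|\mathcal S||\mathcal A|)$ numbers and needs no information about the chain. For every $\epsilon\in(0,H]$, with high probability it returns an $\epsilon$-accurate Q-function and an $\epsilon$-optimal policy from a budget of
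$$\tilde{\mathcal O}\left(\frac{H^3}{d_{\min}\epsilon^2}+t_{\rm hit}\right)$$
transitions. Here $d_{\min}$ is the smallest stationary state-action probability and $t_{\rm hit}$ is the largest expected hitting time between states. For $t_{\rm hit}\ge H\ge2$ and $\epsilon\le H/20$, this is minimax optimal for estimating the Q-function up to logarithmic factors, even among algorithms with unlimited memory. The main idea is to give every state its own clock, and to let two clocks differ in proportion to the commute time between their states.

## 1 Introduction

Q-learning [1] estimates the optimal action-value function while it reads a trajectory, and it discards each transition after use. A model-based method instead stores an empirical transition matrix, which can have $|\mathcal S|^2|\mathcal A|$ entries. Whether the saving in memory must be paid for in samples is a basic question in the finite-time theory of reinforcement learning.

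Lim and Lee [2] analyzed asynchronous Q-learning as a time-varying switching system. They obtained an $\mathcal O(\sqrt{\log k/k})$ rate under Markovian observations with a step-size that does not involve the mixing time. Their sample complexity has high powers of the other parameters, and they asked whether the sharpest bound can be reached with a step-size of this kind. Despite recent progress, three obstacles separate the known results from the information-theoretic limit.

1. Standard Q-learning pays for exploration only through an additive hitting time [3], but its statistical term is of order $H^4$ rather than $H^3$ [4].

2. Variance-reduced Q-learning attains $H^3$ on a trajectory for $\epsilon\le1$. Its step-size uses the mixing time $t_{\rm mix}$, and its bound contains $Ht_{\rm mix}/d_{\min}$ [5].

3. With a generative model, the optimal rate was recently attained for all $\epsilon$ with near-linear memory [6]. That algorithm performs at least $H$ successive sweeps of the state space. On a trajectory, each sweep can cost $t_{\rm hit}$.

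Variance reduction relies on all states sharing the same reference values, and a slowly mixing trajectory can enforce such agreement only rarely. We show that local agreement suffices.

**Contributions**

1) We give an algorithm, *clocked Q-learning*, that removes all three obstacles. Its inputs are $\gamma$, a confidence level and the trajectory length. Under any fixed behavior policy with full support and an irreducible state chain, it has the sample complexity and memory stated in the abstract (Theorem 7.1). The chain may be periodic or non-reversible. To our knowledge, no earlier model-free control algorithm achieves this bound. Proposition 7.2 gives the matching lower bound for $t_{\rm hit}\ge H\ge2$ and $\epsilon\le H/20$.

2) We construct a system of local clocks. Commute times can be recovered up to a logarithmic factor from short labels (Lemma 4.2). Clocks whose differences are bounded by a multiple of the commute time still run at nearly the best possible speed (Proposition 4.3). Along the path of any policy, the discounted sum of commute times is $\tilde{\mathcal O}(H/d_{\min})+t_{\rm hit}$ (Lemma 4.4). This is why the hitting time is paid only additively.

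3) In clock time, the algorithm is a rate-limited switching system with delays. We give an explicit Lyapunov–Krasovskii functional that absorbs the estimation variance and certifies a stationary policy (Section 6).

**Related Works**

1. *Markovian observations.* Finite-time bounds for asynchronous Q-learning appear in [2, 4, 5, 7, 8]. Peng obtained an additive hitting time for policy evaluation [9] and for standard Q-learning [3]. The potential in Lemma 4.4 is taken from these two papers, which control hitting times in one direction. Clock synchronization needs both directions, and we obtain the second by an entropy argument.

2. *Generative model.* The minimax rate and the total variance argument are from [10]. Model-based methods attain this rate for all $\epsilon$ [11]. Model-free methods use variance reduction [12, 13] and truncated updates [14]. Our value recursion follows Chen, Lu and Zhang [6]. From them we take the halving stages, the rate-limited optimistic update, the dyadic decomposition and the extraction of a policy by a running maximum. Our estimates are formed while the iteration runs and must tolerate missing values, so we give a separate and complete analysis.

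3. *Control system approach.* Switching and comparison systems for Q-learning are developed in [2, 15, 16]. There they are tools of the proof. Here the algorithm itself runs an upper and a lower system.

4. *Clocks and local times.* The waiting rule is inspired by network synchronizers [17] and gradient clock synchronization [18]. Comparing local times through commute times goes back to work on blanket times [19]. The labels resemble exponential histograms [20].

The paper is organized as follows.

1. Section 2 gives the preliminaries, and Section 3 constructs the algorithm.
2. Section 4 analyzes the clocks.
3. Sections 5 and 6 analyze the upper and lower comparison systems.
4. Section 7 proves the main theorem and compares it with earlier bounds.
5. Section 8 concludes, and the Appendix contains the deferred proofs.

## 2 Preliminaries

### 2.1 Notations

Inequalities between functions are entrywise, and ${\rm sp}(f):=\max f-\min f$. An interval is a set of consecutive integers. The letter $C$ denotes a universal constant that may change between lines. The notation $\tilde{\mathcal O}$ hides logarithmic factors. As in [6], memory is the number of stored scalars.

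### 2.2 Markov decision process

The Markov decision process (MDP) has finite spaces $\mathcal S$ and $\mathcal A$ with $|\mathcal S|\ge2$, kernel $P$, rewards $r(s,a,s')\in[0,1]$ and discount factor $\gamma\in(0,1)$. For a pair $x=(s,a)$, let $R(x)$ be the mean reward. Let $P_xf$ and ${\rm Var}_x(f)$ be the mean and variance of $f$ under $P(\cdot|x)$. The Bellman operator is
$$(\mathcal TU)(s):=\max_a\{R(s,a)+\gamma P_{s,a}U\}.$$
Its fixed point is $V^*$, and $Q^*(x)=R(x)+\gamma P_xV^*$. By monotonicity and contraction, $U\ge\mathcal TU$ implies $U\ge V^*$.

For $e:\mathcal S\times\mathcal A\to[0,\infty)$, define
$$\mathcal E(e):=\max_{\pi,s}\ \mathbb E^\pi_s\sum_{t\ge0}\gamma^te(s_t,a_t),$$
where $\pi$ ranges over deterministic stationary policies. This functional is monotone and sublinear, with $\mathcal E(1)=H$ and $e\le\mathcal E(e)$. Iterating a one-step inequality gives
$$W(s)\le R(x)+e(x)+\gamma P_xW\ \text{ for all }x=(s,\pi(s))\quad\Longrightarrow\quad W\le V^\pi+\mathcal E(e).\tag{1}$$

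**Lemma 2.1.** *Let $0\le W\le b$, $z\ge0$ and $x=(s,a)$. If $W(s)\le\gamma P_xW+z$, then*
$$\gamma{\rm Var}_x(W)\le\gamma P_xW^2-W(s)^2+2bz.$$

*Proof.* We have $\gamma{\rm Var}_x(W)\le\gamma P_xW^2-(\gamma P_xW)^2$. Factoring the difference of squares gives $W(s)^2-(\gamma P_xW)^2\le2bz$. ∎

### 2.3 Markovian observation model

The learner observes $(s_k,a_k,r_k,s_{k+1})$ for $0\le k<T$, where $a_k\sim\beta(\cdot|s_k)$, $s_{k+1}\sim P(\cdot|s_k,a_k)$ and $r_k=r(s_k,a_k,s_{k+1})$. The initial state is arbitrary, and there are no resets.

**Assumption 2.1.** *Every $\beta(a|s)$ is positive, and the state chain $P^\beta(s,y):=\sum_a\beta(a|s)P(y|s,a)$ is irreducible.*

Let $\mu$ be the stationary distribution of this chain. Let $h(s,y)$ be the expected time to reach $y$ from $s$, with $h(s,s)=0$. Put
$$d_{\min}:=\min_{s,a}\mu(s)\beta(a|s),\qquad t_{\rm hit}:=\max_{s,y}h(s,y),\qquad\kappa(s,y):=h(s,y)+h(y,s).$$
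The commute time $\kappa$ satisfies the triangle inequality.

We use three classical facts about irreducible chains [21, Chapter 2]. The mean return time to $s$ is $1/\mu(s)$. For $y\ne s$,
$$\mathbb P_s(\text{the chain visits }y\text{ before returning to }s)=\frac1{\mu(s)\kappa(s,y)},\tag{2}$$
so $\kappa(s,y)\ge1/\mu(s)$. Finally, with $Z:=(I-P^\beta+\mathbf 1\mu^\top)^{-1}$,
$$h(s,y)=(Z_{yy}-Z_{sy})/\mu(y).\tag{3}$$

For an interval $I$, let $N_I(s)$ and $N_I(s,a)$ count the visits during $I$. The *local time* is $\ell_I(s):=N_I(s)/\mu(s)$. It satisfies $\sum_s\mu(s)\ell_I(s)=|I|$.

### 2.4 One-sided estimation

Fix $\delta\in(0,1)$ and put
$$L:=\lceil4\log(4|\mathcal S||\mathcal A|T/\delta)\rceil.$$
Let $Y_1,\dots,Y_N\in[0,b]$ have mean $\bar Y$ and variance $\hat\sigma^2:=N^{-1}\sum_i(Y_i-\bar Y)^2$. For $0<\theta\le1/2$, define
$${\rm LCB}_{b,\theta}:=\bar Y-\frac{2\theta}b\hat\sigma^2-\frac{2bL}{\theta N}.$$
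This is a lower confidence bound of empirical Bernstein type [22], and two running sums suffice to compute it. We need a guarantee that allows the estimated function to be determined only after the samples are drawn.

**Lemma 2.2.** *Let $Y_i=f_i(y_i)$, where $f_i:\mathcal S\to[0,b]$ is determined by the past, and $y_i$ has law $P(\cdot|x)$ given the past. With probability at least $1-3e^{-L}$, the following holds simultaneously for every $f:\mathcal S\to[0,b]$ with $f\ge f_1,\dots,f_N$:*
$$0\le P_xf-{\rm LCB}_{b,\theta}\le\frac{18\theta}b{\rm Var}_x(f)+\frac{4bL}{\theta N}+\frac{12}N\sum_{i=1}^NP_x(f-f_i).$$

The proof is in Appendix 9.1.

## 3 Control system approach

Let $n=2^J$ be the least power of two that is at least $2^{25}HL^3$, and put
$$\omega:=\frac{200L^4n}T,\qquad\theta:=\frac{2^{-16}}L,\qquad\eta:=\frac1{256L}.$$
We have not optimized the constants or the powers of $L$.

### 3.1 Construction of labels

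The first $T_0:=\lceil T/4\rceil$ transitions form a *pilot*. Let $t_s(N)$ be the time of the $N$-th visit to $s$. Each state stores its empirical frequency $\hat\mu(s)$ in the pilot, together with the label
$$\Lambda(s):=\{t_s(i2^j):1\le i\le40L,\ j\ge0\}\cap[0,T_0).$$

For $s\ne y$, we say that scale $j$ *passes* if each of the $L$ windows
$$\big(t_s(i2^j),\ t_s((i+1)2^j)\big],\qquad1\le i\le L,$$
lies in the pilot and contains an element of $\Lambda(y)$. Put $\hat\kappa(s,y):=6\cdot2^j/\hat\mu(s)$ for the least passing $j$, and $\hat\kappa(s,y):=T$ if no scale passes. The *allowed skew* is
$$w(s,y):=\big\lceil\omega\max\{\hat\kappa(s,y),\hat\kappa(y,s)\}\big\rceil,\qquad w(s,s):=1.$$
The matrix $w$ is never stored. An entry is computed when needed from the data of its two states.

### 3.2 Construction of one stage

A stage receives a function $U_0$ and an error level $u\le H$. Its purpose is to halve this level.

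**Reference phase.** Put
$$b:=1+{\rm sp}(U_0),\qquad M:=1+\gamma\max U_0,\qquad\theta_0:=2^{-11}u/H,\qquad N_0:=\lceil2^{17}bH^2L/u^2\rceil.$$
For each pair $x$, form $M-r_k-\gamma U_0(s_{k+1})\in[0,b]$ at its next $N_0$ visits, and set $Q^{\rm ref}(x):=M-{\rm LCB}_{b,\theta_0}$. The phase ends when this has been done for every pair.

**Clocked phase.** Each state has a clock $c(s)\in\{0,\dots,n\}$, and we say that $s$ is in *round* $c(s)$. The step-size is $\alpha:=2u/n$. When $s$ leaves round $m$, it computes
$$U_{m+1}(s):=\min\Big\{U_m(s),\ \max\big\{U_m(s)-\alpha,\ \max_aQ_m(s,a)\big\}\Big\},\tag{4}$$
with $Q_m$ defined below. The step is *saturated* at $s$ if $U_{m+1}(s)=U_m(s)-\alpha$. Different entries of $U_m$ may be computed at very different times.

For $0\le m\le n$ and $0\le j\le J$, put
$$q_j(m):=\lfloor(m+1)/2^j\rfloor,\qquad[m]_j:=2^j\max\{q_j(m)-1,0\},\qquad b_j:=2^{j+1}\alpha.$$
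Then $[m]_0=m$, $[m]_J=0$ and $0\le m-[m]_j<2^{j+1}$. Moreover, $[m+1]_j=[m]_j$ unless $2^j$ divides $m+2$.

For $j<J$ and $2\le q\le n/2^j$, define
$$\Delta_{j,q}:=U_{(\lfloor q/2\rfloor-1)2^{j+1}}-U_{(q-1)2^j},\tag{5}$$
and let $\Delta_{j,q}:=0$ for $q\le1$. By (4), $0\le\Delta_{j,q}\le b_j$. Since $q_{j+1}(m)=\lfloor q_j(m)/2\rfloor$, for $m<n$ we have
$$\Delta_{j,q_j(m)}=U_{[m]_{j+1}}-U_{[m]_j},\qquad U_m=U_0-\sum_{j<J}\Delta_{j,q_j(m)}.\tag{6}$$

A state $y$ retains a computed value $U_i(y)$ as long as, for some $j\le J$, the number $2^j$ divides $i$ and $c(y)-i\le4\cdot2^j$.

In each round of $s$, the pair $x=(s,a)$ uses its first transition, say to $y$. In the $2^j$ rounds $m\in[(q-1)2^j,q2^j)$, it *reads* $\Delta_{j,q}(y)$ if $y$ currently holds both values in (5). Otherwise it reads $0$. The same transition serves all levels $j$. Let $\hat\Delta_{j,q}(x)$ be ${\rm LCB}_{b_j,\theta}$ of these $2^j$ readings, with $\hat\Delta_{j,q}:=0$ for $q\le1$. Set
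$$Q_m(x):=Q^{\rm ref}(x)-\gamma\sum_{j<J}\hat\Delta_{j,q_j(m)}(x).\tag{7}$$
At each level, (7) uses the most recently completed estimate.

To select an action, each state computes the following from its own retained values:
$$F_m:=\eta\sum_{j=1}^J\frac{(b_j-U_{[m]_j}+U_m)^2}{b_j},\qquad\Xi_m:=U_m+F_m+\Gamma_m.\tag{8}$$
Here $\Gamma_m:=\sum_{i<m}(\alpha-\iota_i)$ and $\iota_i:=\eta\sum_{j=1}^Jb_j\mathbf 1\{2^j\text{ divides }i+2\}$ are deterministic numbers.

**Algorithm 1 (clocked Q-learning).** The inputs are $\gamma,\delta,T$.

1. Run the pilot. Set $U_0\equiv H$ and $u=H$.
2. Run the reference phase, and set all clocks to zero.
3. Until all clocks equal $n$, process each transition $(s,a,y)$ with $m:=c(s)<n$ as follows.
   - (a) If $a$ has not yet been used in round $m$ of $s$, take its readings at $y$.
   - (b) Test whether every action at $s$ has been used in round $m$ and
   $$c(z)\ge m+1-w(s,z)\quad\text{for all }z\in\mathcal S.\tag{9}$$
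   - (c) If so, compute $U_{m+1}(s)$ and $\Xi_{m+1}(s)$, and increase $c(s)$ by one. If in addition $\Xi_{m+1}(s)>\max_{i\le m}\Xi_i(s)$, set $\pi(s)$ to a maximizer of $Q_m(s,\cdot)$.
4. Record $(\hat Q,\hat\pi):=(Q^{\rm ref},\pi)$. Replace $(U_0,u)$ by $(U_n,u/2)$, and go to step 2.
5. When the $T$ transitions are exhausted, return the last recorded $(\hat Q,\hat\pi)$, or an arbitrary pair if there is none.

Each state stores $\mathcal O(L^2)$ label entries and $\mathcal O(J)$ values. Each pair stores $\mathcal O(J)$ sums and estimates. Since $w$ is symmetric, rule (9) guarantees that at all times
$$|c(s)-c(y)|\le w(s,y).\tag{10}$$

Throughout Sections 4–6, we assume that
$$T\ge C_0L^9\left(\frac H{d_{\min}}+t_{\rm hit}\right)\tag{11}$$
for a sufficiently large universal constant $C_0$. In particular, $n\le T$, $J\le L$ and $3+\log(2t_{\rm hit})\le L$.

## 4 Analysis of clock system

The allowed skew must be large enough that (9) causes little waiting. It must also be small enough that few readings are missing. This section verifies both requirements.

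### 4.1 Local times and labels

**Lemma 4.1.** *With probability at least $1-(|\mathcal S|^2+|\mathcal S||\mathcal A|)T^2e^{-L}$, the following hold for all intervals $I\subseteq[0,T)$, all $s,y,a$ and all $0<\lambda\le1$:*
$$\ell_I(s)\le(1+\lambda)\ell_I(y)+6L\kappa(s,y)/\lambda,\tag{12}$$
$$N_I(s,a)\ge\tfrac12d_{\min}\ell_I(s)-L.\tag{13}$$

The proof is in Appendix 9.2. Averaging (12) over $s\sim\mu$ with $\lambda=1$ gives, for every $y$,
$$|I|\le2\ell_I(y)+12Lt_{\rm hit}.\tag{14}$$

**Lemma 4.2.** *On the event of Lemma 4.1, and outside a further event of probability at most $|\mathcal S|^2Te^{-L}$, we have $\kappa(s,y)\le\hat\kappa(s,y)\le288L\kappa(s,y)$ for all $s\ne y$. Hence*
$$\omega\kappa\le w\le1+288L\omega\kappa.\tag{15}$$

The proof is in Appendix 9.3.

Let $\mathcal G$ be the event that (12)–(15) hold and that every completed estimate satisfies the conclusion of Lemma 2.2. That lemma applies for the following reason. Whether a transition is used, and what would be read at each possible next state, are both determined before the next state is drawn. An estimate that is never completed can be padded with $f_i=0$.

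There are at most $T$ stages, each with at most $(2n+1)|\mathcal S||\mathcal A|$ estimates. Therefore
$$\mathbb P(\mathcal G)\ge1-12|\mathcal S|^2|\mathcal A|T^2e^{-L}\ge1-\delta.$$
The rest of the upper bound is a deterministic argument on $\mathcal G$.

### 4.2 Speed of the clocks

**Proposition 4.3.** *On $\mathcal G$, each clocked phase occupies at most $T/(4L)$ of the $T$ iterations.*

*Proof.* Let $c_k$ denote the clocks just before iteration $k$. Suppose that the phase starts at $k_0$, and that $c_{k_1}(y_1)<n$ for some state $y_1$ and some iteration $k_1<T$ of the phase. We trace the causes of waiting backward in time.

Given $(y_i,k_i)$, put $m_i:=c_{k_i}(y_i)$. Let $k_{i+1}$ be the last iteration in $[k_0,k_i)$ at which some state $y_{i+1}$, possibly $y_i$ itself, satisfies
$$c_{k_{i+1}}(y_{i+1})\le m_i-w(y_i,y_{i+1}).$$
If there is none, set $k_{i+1}:=k_0-1$ and $p:=i$, and stop. Since $0\le m_i<n$ and $w\ge\max\{1,\omega\kappa\}$,
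$$p\le n,\qquad\sum_{i<p}\kappa(y_i,y_{i+1})\le n/\omega.\tag{16}$$

At every iteration strictly between $k_{i+1}$ and $k_i$, the state $y_i$ is in round $m_i$ and satisfies (9), but it does not advance. Some action is therefore not taken at $y_i$ during that time. By (13), its local time there is at most $2L/d_{\min}$. The intervals $I_i:=(k_{i+1},k_i]$ partition $[k_0,k_1]$, and
$$\ell_{I_i}(y_i)\le3L/d_{\min}.$$

These bounds concern different states, so we combine them by bisection. Put $G[i,i']:=\ell_{I_i\cup\dots\cup I_{i'}}(y_i)$. For $i\le l<i'$, inequality (12) with $\lambda=1/L$ and the triangle inequality give
$$G[i,i']\le G[i,l]+(1+1/L)\,G[l+1,i']+6L^2\sum_{t=i}^{i'-1}\kappa(y_t,y_{t+1}).$$
Bisect $[1,p]$ down to single indices. The depth is at most $J\le L$, and the ranges at a given depth are disjoint. Thus (16) gives
$$G[1,p]\le(1+1/L)^L\left(\frac{3nL}{d_{\min}}+\frac{6L^3n}\omega\right).$$
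By (14),
$$k_1-k_0+1\le\frac{17nL}{d_{\min}}+\frac{33L^3n}\omega+12Lt_{\rm hit}.$$
The middle term is at most $T/(6L)$ by the choice of $\omega$. The other two sum to at most $T/(12L)$ by (11). ∎

### 4.3 Accumulated skew

A single transition can join two states whose commute time is of order $t_{\rm hit}$. The next lemma shows that no policy can make such transitions often.

**Lemma 4.4.** *Put $\bar\kappa(s,a):=\sum_yP(y|s,a)\kappa(s,y)$. Then*
$$\mathcal E(\bar\kappa)\le\frac{H(3+\log(2t_{\rm hit}))}{d_{\min}}+t_{\rm hit}.$$

*Proof.* Let $\tilde P(y,s):=\mu(s)P^\beta(s,y)/\mu(y)$ be the reversed chain, and let $\tilde h$ denote its hitting times. Put $\phi(s):=\sum_y\mu(y)h(y,s)\in[0,t_{\rm hit}]$.

By (3), $\phi(s)=Z_{ss}/\mu(s)-1$. The reversed chain has $\tilde Z_{ys}=\mu(s)Z_{sy}/\mu(y)$. Applying (3) to both chains gives $h(s,y)=\tilde h(y,s)+\phi(y)-\phi(s)$. Hence $\tilde h\le2t_{\rm hit}$, and
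$$\kappa(s,y)=h(y,s)+\tilde h(y,s)+\phi(y)-\phi(s).\tag{17}$$
The return-time formula bounds the first term:
$$\mu(s)\sum_yP^\beta(s,y)h(y,s)\le1.\tag{18}$$

For the second term, fix $s$ and put
$$f:=\tilde h(\cdot,s),\qquad g:=\tilde Pf,\qquad q(y):=\tilde P(y,s),\qquad\psi(t):=t\log t.$$
Since $f(s)=0$, Jensen's inequality conditional on not moving to $s$ gives
$$\tilde P\psi(f)\ge(1-q)\,\psi\!\left(\frac g{1-q}\right)\ge\psi(g)+qg.$$
Where $q=1$, both outer expressions are zero. Averaging under the stationary law $\mu$ gives
$$\sum_y\mu(y)q(y)g(y)\le\sum_y\mu(y)\big(\psi(f(y))-\psi(g(y))\big).$$
For $y\ne s$, we have $g(y)=f(y)-1$, so by convexity the last difference is at most $1+\log f(y)$. For $y=s$, it equals $-\psi(g(s))\le1$. Using $f\le g+1$ and $\mu(y)q(y)=\mu(s)P^\beta(s,y)$, we obtain
$$\mu(s)\sum_yP^\beta(s,y)\tilde h(y,s)\le2+\log(2t_{\rm hit}).\tag{19}$$

The summands in (18) and (19) are nonnegative, and $\mu(s)P^\beta(s,y)\ge d_{\min}P(y|s,a)$. Thus (17) gives, for every action,
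$$\bar\kappa(s,a)\le\frac{3+\log(2t_{\rm hit})}{d_{\min}}+P_{s,a}\phi-\phi(s).$$
Along any path,
$$\sum_{t\ge0}\gamma^t(\phi(s_{t+1})-\phi(s_t))=-\phi(s_0)+(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\phi(s_t)\le t_{\rm hit}.$$
Taking discounted expectations proves the lemma. ∎

Put $\bar w(s,a):=\sum_yP(y|s,a)w(s,y)$. We have $\omega\le CHL^7/T$. On $\mathcal G$, Lemma 4.4, (15) and (11) therefore give
$$\mathcal E(\bar w)\le H+\frac{CHL^8}T\left(\frac{HL}{d_{\min}}+t_{\rm hit}\right)\le2H.\tag{20}$$

## 5 Upper comparison system

We call the input of a stage *valid* if
$$0\le U_0\le H,\qquad U_0\ge\mathcal TU_0,\qquad U_0\le V^*+u.$$
The first input is valid. In this section and the next, we work on $\mathcal G$ and fix a completed stage with valid input. All the functions $U_0,\dots,U_n$ are then defined, so we can analyze them in clock time.

**Lemma 5.1.** *The error $e_0(x):=Q^{\rm ref}(x)-R(x)-\gamma P_xU_0$ satisfies $e_0\ge0$ and $\mathcal E(e_0)\le u/8$.*

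*Proof.* A reward in $[0,1]$ has variance at most $1/4$. Lemma 2.2 with $f_i=f$ therefore gives
$$0\le e_0(x)\le\frac{18\theta_0}b\left(\frac12+2\gamma{\rm Var}_x(U_0)\right)+\frac{4bL}{\theta_0N_0}.$$
Let $W:=\max U_0-U_0\in[0,b]$. Since $U_0(s)\ge\gamma P_xU_0$ for every $x=(s,a)$, we have $W(s)\le\gamma P_xW+1$. Lemma 2.1 and telescoping give $\mathcal E(\gamma{\rm Var}(U_0))\le2bH$. Hence
$$\mathcal E(e_0)\le90\theta_0H+\frac{4bHL}{\theta_0N_0}\le\frac u{16}+\frac u{16}.\qquad∎$$

**Proposition 5.2.** *Put $D_{j,m}:=U_{[m]_j}-U_m\in[0,b_j]$. There is a function $e\ge0$ with $\mathcal E(e)\le3u/16$ such that, for all $m<n$ and all $x$,*
$$0\le Q_m(x)-R(x)-\gamma P_xU_m\le e(x)+\frac{\eta\gamma}2\sum_{j=1}^J\frac{{\rm Var}_x(D_{j,m})}{b_j}.\tag{21}$$
*Moreover, $U_m\ge\mathcal TU_m$ and $U_m\ge V^*$ for all $m\le n$.*

*Proof.* We first count missing readings. Fix $x=(s,a)$, a level $j$ and a block $q\ge2$. Both indices in (5) are multiples of $2^j$ in $[(q-3)2^j,(q-1)2^j]$. A state $y$ therefore holds both values whenever
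$$(q-1)2^j\le c(y)\le(q+1)2^j.$$
By (10), this is the case in round $(q-1)2^j+i$ of $s$ if $w(s,y)\le i<2^j$. So a reading at $y$ would be missing in at most $w(s,y)$ rounds of the block.

Apply Lemma 2.2 with $f=\Delta_{j,q}$, and with $f_i(y)$ equal to what would have been read at $y$. The last term of its bound is at most $12\cdot2^{-j}b_j\bar w(x)=24\alpha\bar w(x)$. Therefore
$$0\le P_x\Delta_{j,q}-\hat\Delta_{j,q}(x)\le\frac{18\theta}{b_j}{\rm Var}_x(\Delta_{j,q})+2^{19}L^2\alpha+24\alpha\bar w(x).$$
This also holds trivially for $q\le1$.

By (6), $\Delta_{j,q_j(m)}=D_{j+1,m}-D_{j,m}$. Since $D_{0,m}=0$ and $b_{j+1}=2b_j$,
$$\sum_{j<J}\frac{{\rm Var}_x(\Delta_{j,q_j(m)})}{b_j}\le6\sum_{j=1}^J\frac{{\rm Var}_x(D_{j,m})}{b_j}.$$
We also have $108\theta\le\eta/2$. Summing over the levels in (7) proves (21) with
$$e:=e_0+2^{19}L^3\alpha+24L\alpha\bar w.$$
Lemma 5.1, (20) and the choice of $n$ give $\mathcal E(e)\le u/8+2^{20}HL^3\alpha\le3u/16$.

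Finally, suppose that $U_m\ge\mathcal TU_m$. Then (4) and the left side of (21) give
$$U_{m+1}\ge\min\{U_m,\mathcal TU_m\}=\mathcal TU_m\ge\mathcal TU_{m+1}.$$
The last assertion follows by induction. ∎

## 6 Lower comparison system

### 6.1 Construction of a Lyapunov–Krasovskii functional

The variance term in (21) can be much larger than $\alpha$ at individual pairs, and it changes with $m$. The functional $F_m$ in (8) is chosen to cancel it.

**Lemma 6.1.** *Put $\Psi_m:=U_m+F_m$. Suppose that step $m$ is not saturated at $s$, and let $x=(s,a)$ with $a$ maximizing $Q_m(s,\cdot)$. Then*
$$\Psi_m(s)\le R(x)+\gamma P_x\Psi_m+2e(x)+2\alpha+16\eta u/H.$$

*Proof.* Let $g_i:=U_i(s)-R(x)-\gamma P_xU_i$. Proposition 5.2 gives $g_i\ge0$ for every $i$. Put
$$\Sigma:=\eta\gamma\sum_{j=1}^J\frac{{\rm Var}_x(D_{j,m})}{b_j}.$$
Since the step is not saturated, $Q_m(x)>U_m(s)-\alpha$. By (21),
$$2g_m\le2\alpha+2e(x)+\Sigma.\tag{22}$$

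The function $W_j:=b_j-D_{j,m}\in[0,b_j]$ satisfies
$$W_j(s)-\gamma P_xW_j=b_j/H+g_m-g_{[m]_j}\le b_j/H+g_m.$$
Apply Lemma 2.1 to $W_j$, multiply by $\eta/b_j$ and sum over $j$. Since $\sum_jb_j\le8u$ and $2\eta J\le1$,
$$\Sigma\le\gamma P_xF_m-F_m(s)+g_m+16\eta u/H.$$
Substituting this into (22) and subtracting $g_m$ gives the claim. ∎

### 6.2 Proof of contraction for one stage

The lower comparison system is the running maximum of $\Xi_m-2u$. We show that it is an approximate subsolution for the policy that the algorithm selects.

**Theorem 6.2.** *The policy $\pi$ of the stage is defined at every state, and*
$$V^*\le U_n\le V^\pi+u/2,\qquad\|Q^{\rm ref}-Q^*\|_\infty\le2u.$$
*In particular, $(U_n,u/2)$ is a valid input.*

*Proof.* If $[m+1]_j=[m]_j$, then $D_{j,m}\le D_{j,m+1}\le b_j$, so the $j$-th term of $F_m$ does not increase. Otherwise it increases by at most $\eta b_j$. Thus $F_{m+1}\le F_m+\iota_m$, and
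$$\Xi_{m+1}-\Xi_m\le\alpha-(U_m-U_{m+1}).\tag{23}$$
So $\Xi_m(s)$ increases by at most $\alpha$ in any step, and it does not increase in a saturated step.

We have $0\le F_m\le8\eta u$ and $\Gamma_m\le2u$. Counting multiples of $2^j$ gives $\Gamma_n=2u-4\eta Ju$. Since $U_n\ge V^*\ge U_0-u$,
$$\Xi_n-\Xi_0\ge u-8\eta u-4\eta Ju>0.$$
For each $s$, the first maximizer of $i\mapsto\Xi_i(s)$ therefore has the form $m+1$, where $m\ge0$ depends on $s$. By (23), step $m$ is not saturated at $s$. By step 3(c) of the algorithm, the final action $\pi(s)$ maximizes $Q_m(s,\cdot)$.

Put
$$W:=\max_{0\le i\le n}\Xi_i-2u,\qquad e':=2e+3\alpha+16\eta u/H.$$
With $x=(s,\pi(s))$, inequality (23) and Lemma 6.1 give
$$\begin{aligned}W(s)&\le\Psi_m(s)+\Gamma_m-2u+\alpha\\&\le R(x)+e'(x)+\gamma P_x(\Xi_m-2u)+(1-\gamma)(\Gamma_m-2u)\\&\le R(x)+e'(x)+\gamma P_xW.\end{aligned}$$
By (1), $W\le V^\pi+\mathcal E(e')$. On the other hand, $W\ge\Xi_n-2u\ge U_n-4\eta Ju$. Hence
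$$U_n-V^\pi\le\frac{3u}8+3H\alpha+(16+4J)\eta u\le\frac{3u}8+\frac u{32}+\frac u{32}\le\frac u2,$$
where we used $J\le L$ and $L\ge4$.

Finally, $Q^{\rm ref}(x)-Q^*(x)=e_0(x)+\gamma P_x(U_0-V^*)$ lies in $[0,9u/8]$ by Lemma 5.1. ∎

## 7 Finite time analysis under Markovian noise

### 7.1 Sample complexity

**Theorem 7.1.** *There is a universal constant $C$ with the following property. Suppose that Assumption 2.1 holds, $0<\epsilon\le H$, and*
$$T\ge C\left(\frac{LH^2\,(1+{\rm sp}(V^*)+\epsilon)}{d_{\min}\epsilon^2}+L^9\Big(\frac H{d_{\min}}+t_{\rm hit}\Big)\right).\tag{24}$$
*Then, from any initial state and with probability at least $1-\delta$, Algorithm 1 returns $\hat Q$ and a deterministic stationary policy $\hat\pi$ such that*
$$\|\hat Q-Q^*\|_\infty\le\epsilon,\qquad\|V^{\hat\pi}-V^*\|_\infty\le\epsilon.$$
*The algorithm stores $\mathcal O(|\mathcal S||\mathcal A|L+|\mathcal S|L^2)$ numbers. In particular, a budget of $\tilde{\mathcal O}(H^3/(d_{\min}\epsilon^2)+t_{\rm hit})$ suffices.*

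*Proof.* Condition (24) implies (11). Work on $\mathcal G$. By Theorem 6.2 and induction, every stage that starts has a valid input. The same theorem shows that every completed stage with $u\le\epsilon/2$ has the required accuracy. It remains to show that the first such stage finishes within the budget.

The stages up to that one have $u\ge\epsilon/4$. Their number is at most $\log_2(H/\epsilon)+3\le L$, because (24) implies $H/\epsilon\le T$. By Proposition 4.3, their clocked phases occupy at most $T/4$ iterations in total.

Suppose that a reference phase is unfinished after an initial interval $I\subseteq[0,T)$. Then $N_I(s,a)<N_0$ for some pair. Since $N_0\ge L$, inequalities (13) and (14) give
$$|I|\le8N_0/d_{\min}+12Lt_{\rm hit}.$$
Validity gives $b\le1+{\rm sp}(V^*)+u$. Summing geometric series over $u\ge\epsilon/4$, we find that the reference phases occupy at most
$$C'\left(\frac{LH^2(1+{\rm sp}(V^*)+\epsilon)}{d_{\min}\epsilon^2}+L^2t_{\rm hit}\right)$$
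iterations, for a universal constant $C'$. This is at most $T/4$ if $C$ is large enough. The pilot occupies $\lceil T/4\rceil$ iterations. The total is less than $T$, so the stage finishes.

The memory bound follows from the count in Section 3.2 and $J\le L$. The last assertion follows from ${\rm sp}(V^*)\le H$ and $\epsilon\le H$. ∎

**Remark 7.1.** The algorithm does not use $\epsilon$. Once (11) holds with a large enough constant, the theorem bounds both errors by $C\sqrt{H^3L/(d_{\min}T)}$. This is the $\sqrt{\log T/T}$ rate of [2], with no mixing or hitting time in its coefficient.

**Remark 7.2.** Clocks never decrease within a phase, so a failed test of (9) can resume at the state where it failed. The number of arithmetic operations is then $\tilde{\mathcal O}(T+|\mathcal S|^2H)$.

Both terms of the sample complexity are necessary. Lower bounds of this kind are known [3, 9, 10]. We record a version in our parameters.

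**Proposition 7.2.** *Let $t\ge H\ge2$, $0<d\le1/6$ and $0<\epsilon\le H/20$. Suppose that an estimator, with unlimited memory, satisfies $\|\hat Q-Q^*\|_\infty\le\epsilon$ with probability at least $3/4$ on every two-state, two-action instance with $d_{\min}\ge d$ and $t_{\rm hit}\le t$. Then*
$$T\ge\max\left\{\frac{H^3}{4800\,d\epsilon^2},\ \frac t2\right\}.$$

The proof is in Appendix 9.4.

The dependence on the span in (24) also gives an average-reward result, through the discounted reduction of [23]. Under Assumption 2.1, the MDP is communicating. It therefore has a constant optimal gain $\rho^*$ and a bias $\chi$ satisfying $\rho^*+\chi(s)=\max_a\{R(s,a)+P_{s,a}\chi\}$.

**Corollary 7.3.** *Suppose that Assumption 2.1 holds and that a bound $B\ge\max\{1,{\rm sp}(\chi)\}$ is known. For $0<\epsilon\le1$, run Algorithm 1 with $H=2B/\epsilon$. If*
$$T\ge C\left(\frac{LB}{d_{\min}\epsilon^2}+L^9\Big(\frac B{d_{\min}\epsilon}+t_{\rm hit}\Big)\right),$$
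*then, with probability at least $1-\delta$, the average reward of $\hat\pi$ is at least $\rho^*-\epsilon$ from every state.*

*Proof.* The function $\rho^*H+\chi-\max\chi$ is a subsolution of the discounted Bellman equation, and $\rho^*H+\chi-\min\chi$ is a supersolution. Hence $|V^*-\rho^*H|\le B$. Theorem 7.1 with accuracy $B$ gives $V^{\hat\pi}\ge\rho^*H-2B$. The average reward of a stationary policy from any state is a convex combination of the entries of $(1-\gamma)V^{\hat\pi}$. It is therefore at least $\rho^*-\epsilon$. ∎

Another recent model-free approach to the average-reward problem on a trajectory is given in [24].

### 7.2 Comparative analysis

The table lists sufficient trajectory lengths for discounted control with $\tilde{\mathcal O}(|\mathcal S||\mathcal A|)$ memory. Logarithmic factors are omitted. The quantity $\mathfrak h_\star$ is the largest hitting time of the reversed state-action chain, and $t_{\rm hit}\le2\mathfrak h_\star$.

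| Method | Transitions | Accuracy range |
|---|---|---|
| Q-learning [4] | $\frac{H^4}{d_{\min}\epsilon^2}+\frac{Ht_{\rm mix}}{d_{\min}}$ | $\epsilon\le1$ |
| Q-learning [3] | $\frac{H^4}{d_{\min}\epsilon^2}+\mathfrak h_\star$ | $\epsilon\le1$ |
| Variance-reduced Q-learning [5] | $\frac{H^3}{d_{\min}\epsilon^2}+\frac{Ht_{\rm mix}}{d_{\min}}$ | $\epsilon\le1$ |
| Sweep-by-sweep simulation of [6] | $\frac{H^3}{d_{\min}\epsilon^2}+Ht_{\rm hit}$ | $\epsilon<H$ |
| Theorem 7.1 | $\frac{H^3}{d_{\min}\epsilon^2}+t_{\rm hit}$ | $\epsilon\le H$ |

The fourth row is not stated in [6]. It results from waiting on the trajectory for each batch of samples that their algorithm requests. For aperiodic chains, $\mathfrak h_\star=\tilde{\mathcal O}(t_{\rm mix}/d_{\min})$ [3], so the last row is never worse than the others, up to logarithms.

For example, let the behavior chain be a lazy random walk on a cycle of about $H$ states, with a bounded number of equally likely actions. Let $\epsilon$ be a small constant times $H$, and use $\epsilon=1$ in the rows that require it. The first four rows give $H^5$, $H^5$, $H^4$ and $H^3$. Theorem 7.1 gives $H^2$, which is the order of the time needed to visit every state once.

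## 8 Conclusion

Under a fixed behavior policy with full support and an irreducible state chain, near-linear memory suffices to learn the optimal Q-function and a near-optimal policy from $\tilde{\mathcal O}(H^3/(d_{\min}\epsilon^2)+t_{\rm hit})$ transitions. The bound holds for every accuracy, and no parameter of the algorithm depends on the chain.

The result concerns a variance-reduced algorithm, not Watkins's update. Its constants and the logarithmic factor in its lower-order term are large, and its clock test adds $\tilde{\mathcal O}(|\mathcal S|^2H)$ operations. It remains open whether that computational cost can be removed, and whether a comparable bound holds for behavior policies that change during learning.

## References

[1] C. Watkins and P. Dayan. Q-learning. *Machine Learning*, 1992.

[2] H.-D. Lim and D. Lee. Finite-time analysis of asynchronous Q-learning under diminishing step-size from control-theoretic view. arXiv:2207.12217, 2022.

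[3] Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026.

[4] G. Li, C. Cai, Y. Chen, Y. Wei and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 2024.

[5] G. Li, Y. Wei, Y. Chi, Y. Gu and Y. Chen. Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction. *IEEE Transactions on Information Theory*, 2022.

[6] Z. Chen, C. Lu and Z. Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.

[7] E. Even-Dar and Y. Mansour. Learning rates for Q-learning. *JMLR*, 2003.

[8] G. Qu and A. Wierman. Finite-time analysis of asynchronous stochastic approximation and Q-learning. *COLT*, 2020.

[9] Y. Peng. Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880, 2026.

[10] M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

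[11] G. Li, Y. Wei, Y. Chi and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*, 2024.

[12] A. Sidford, M. Wang, X. Wu, L. F. Yang and Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.

[13] M. J. Wainwright. Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697, 2019.

[14] Y. Jin, I. Karmarkar, A. Sidford and J. Wang. Truncated variance reduced value iteration. *NeurIPS*, 2024.

[15] D. Lee, J. Hu and N. He. A discrete-time switching system analysis of Q-learning. *SIAM Journal on Control and Optimization*, 2023.

[16] D. Lee. Sign-separated asymmetric finite-time error analysis of Q-learning. arXiv:2605.16103, 2026.

[17] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 1985.

[18] R. Fan and N. Lynch. Gradient clock synchronization. *Distributed Computing*, 2006.

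[19] J. Kahn, J. H. Kim, L. Lovász and V. H. Vu. The cover time, the blanket time, and the Matthews bound. *FOCS*, 2000.

[20] M. Datar, A. Gionis, P. Indyk and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 2002.

[21] D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Monograph, 2002.

[22] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

[23] J. Wang, M. Wang and L. F. Yang. Near sample-optimal reduction-based policy learning for average reward MDP. arXiv preprint, 2022.

[24] Minimax-optimal average-reward RL via λ-targeted Q-learning. arXiv:2612.46828.

## 9 Appendix

### 9.1 Proof of Lemma 2.2

By scaling, we may take $b=1$. Put $\xi_i:=Y_i-P_xf_i$ and $\sigma_i^2:={\rm Var}_x(f_i)$. A bar denotes an average over $i$.

We use $e^z\le1+z+z^2$ for $|z|\le1$, and $e^z\le1+2z$ for $0\le z\le1$. These show that the three processes
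$$\prod_i(1+\theta\xi_i),\qquad\exp\sum_i(-\theta\xi_i-\theta^2\sigma_i^2),\qquad\exp\sum_i(\xi_i^2-2\sigma_i^2)$$
are nonnegative supermartingales. By Markov's inequality, with probability at least $1-3e^{-L}$,
$$\overline{\log(1+\theta\xi)}\le\frac LN,\qquad-\bar\xi\le\theta\,\overline{\sigma^2}+\frac L{\theta N},\qquad\overline{\xi^2}\le2\,\overline{\sigma^2}+\frac LN.\tag{25}$$
This event does not involve $f$. Fix any admissible $f$, and put $\nu:=P_xf$ and $\zeta:=N^{-1}\sum_iP_x(f-f_i)$.

For the lower bound, note that $-1\le Y_i-\nu\le\xi_i$, and that $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. The first inequality of (25) gives
$$\bar Y-\nu\le\theta\hat\sigma^2+\theta(\bar Y-\nu)^2+\frac L{\theta N}.$$
If $\bar Y\ge\nu$, the middle term is at most $(\bar Y-\nu)/2$, and so ${\rm LCB}\le\nu$. If $\bar Y<\nu$, the same conclusion is immediate.

For the upper bound, $0\le f-f_i\le1$ gives $\overline{\sigma^2}\le2{\rm Var}_x(f)+2\zeta$. The other two inequalities of (25) then give
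$$\hat\sigma^2\le\overline{(Y-\nu)^2}\le2\,\overline{\xi^2}+2\zeta\le8{\rm Var}_x(f)+10\zeta+\frac{2L}N,$$
$$\nu-\bar Y=\zeta-\bar\xi\le2\theta{\rm Var}_x(f)+(1+2\theta)\zeta+\frac L{\theta N}.$$
Consequently,
$$\nu-{\rm LCB}\le18\theta{\rm Var}_x(f)+(1+22\theta)\zeta+(3+4\theta^2)\frac L{\theta N}.$$
The lemma follows from $\theta\le1/2$. ∎

### 9.2 Proof of Lemma 4.1

For i.i.d. nonnegative variables $X_i$, Chernoff's method with $e^{-z}\le1-z+z^2/2$ gives
$$\mathbb P\left(\sum_{i=1}^NX_i<N\,\mathbb EX_1-\sqrt{2NL\,\mathbb EX_1^2}\right)\le e^{-L}.\tag{26}$$

Inequality (12) is trivial for $s=y$. Fix $s\ne y$, and write $\kappa=\kappa(s,y)$. The successive excursions from $s$ are i.i.d. By (2), an excursion reaches $y$ with probability $1/(\mu(s)\kappa)$. If it does, its number of visits to $y$ is geometric with parameter $1/(\mu(y)\kappa)$. The local time $X$ of $y$ in one excursion therefore satisfies
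$$\mathbb EX=1/\mu(s),\qquad\mathbb EX^2\le2\kappa/\mu(s).$$

Apply (26) to every run of consecutive excursions among the first $T$, and to every pair $(s,y)$. An interval $I$ that visits $s$ contains $N_I(s)-1$ complete excursions. Since $1/\mu(s)\le\kappa$,
$$\ell_I(y)\ge\ell_I(s)-\kappa-2\sqrt{L\kappa\,\ell_I(s)}.$$
Now use
$$2\sqrt{L\kappa\,\ell_I(s)}\le\frac\lambda{1+\lambda}\ell_I(s)+\frac{2L\kappa}\lambda$$
and rearrange to obtain (12).

The actions at successive visits to $s$ are i.i.d. with law $\beta(\cdot|s)$. Apply (26) to their indicators, over every run among the first $T$ visits. With $z:=\beta(a|s)N_I(s)\ge d_{\min}\ell_I(s)$, this gives
$$N_I(s,a)\ge z-\sqrt{2zL}\ge z/2-L,$$
which proves (13). There are at most $(|\mathcal S|^2+|\mathcal S||\mathcal A|)T^2$ applications of (26). ∎

### 9.3 Proof of Lemma 4.2

Average (12) under $\mu$ in either variable, with $\lambda=1/2$. Since $T_0\ge96Lt_{\rm hit}$, every local time in the pilot lies in $[T_0/2,2T_0]$. Hence $\mu/2\le\hat\mu\le2\mu$. Fix $s\ne y$, and write $\kappa=\kappa(s,y)$.

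We first exclude small scales. A window at scale $j$ consists of $2^j$ excursions from $s$, and different windows are independent. If $2^j\le\mu(s)\kappa/3$, then (2) shows that each window visits $y$ with probability at most $1/3$. Such a scale passes with probability at most $3^{-L}$. A union bound over all pairs and at most $T$ scales shows that none passes, outside the stated event. Every passing scale then satisfies $6\cdot2^j/\hat\mu(s)\ge\kappa$.

We next exhibit a passing scale. Since $\mu(s)\kappa\ge1$, there is $j\ge0$ with
$$z:=2^j/\mu(s)\in[12L\kappa,\,24L\kappa].$$
By (11), $(L+1)z\le T_0/2$, so its windows lie in the pilot.

Each window gives $s$ local time $z$. By (12) with $\lambda=1$, it gives $y$ local time at least $z/4$. The whole interval from time zero to the end of the last window gives $y$ local time at most $2(L+1)z+z/2\le5Lz$.

Put $N:=\mu(y)z/4\ge1$. Each window then contains at least $N$ consecutive visits to $y$, all with visit numbers at most $20LN$. Choose $j'\ge0$ with $2^{j'}\in(N/2,N]$. One of these visit numbers has the form $i2^{j'}$, and necessarily $i\le40L$. Its time belongs to $\Lambda(y)$.

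Scale $j$ therefore passes, and $\hat\kappa(s,y)\le12z\le288L\kappa$. ∎

### 9.4 Proof of Proposition 7.2

If the optimal Q-functions of two instances differ by more than $2\epsilon$, the laws of their trajectories must be at total variation distance at least $1/2$. We use states and actions in $\{0,1\}$, and start at state $0$.

For the first bound, let $\beta(1|s)=3d$. Every pair has reward $0$ and switches state with probability $1/H$, except $(1,1)$. That pair has reward $1$ and switches with probability $z/H$, where $z\in\{1,1+\xi\}$ and $\xi:=20\epsilon/H\le1$. Each state has stationary probability at least $1/3$. Thus $d_{\min}\ge d$ and $t_{\rm hit}\le H\le t$.

Solving the Bellman equation gives
$$Q^*(1,1)=\frac H{1+z\gamma/(1+\gamma)}.$$
Since $\gamma/(1+\gamma)\in[1/3,1/2]$, the two values differ by at least $H\xi/9>2\epsilon$.

By the chi-square bound, each visit to $(1,1)$ contributes at most $2\xi^2/H$ to the Kullback–Leibler divergence of the second instance from the first. The expected number of such visits is at most $3dT$. Pinsker's inequality therefore requires $6dT\xi^2/H\ge1/2$, which is the first bound.

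For the second bound, let $\beta$ be uniform, and let every pair switch state with probability $1/t$. Then $d_{\min}=1/4$ and $t_{\rm hit}=t$. The reward at state $0$ is $0$, and the reward at state $1$ is either $0$ or $1$. The two values of $V^*(1)$ differ by at least
$$\frac1{1/H+1/t}\ge\frac H2>2\epsilon.$$
The observations coincide until state $1$ is reached, so their total variation distance is at most $T/t$. Hence $T\ge t/2$. ∎
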